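# Spectral Gradient Descent Aligns under Minibatch Noise and General Spectra: Phase Retrieval Beyond the Invariant Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Braun, Bao, Huang and Imaizumi proved that spectral gradient descent (SpecGD) aligns with the signal of a phase retrieval model in $O(\sqrt{\operatorname{Tr}Q})$ steps, where $Q$ is the input covariance. They assume exact gradients, an isotropic initialization, and a single spike orthogonal to the signal. We prove the same iteration bound for minibatch SpecGD with noisy labels and polynomial batch size. The result covers covariances of arbitrary spectrum that commute with the teacher, and it extends to small non-isotropic initializations and multi-index teachers. The learning rate must satisfy an explicit inequality. When it is reversed, the population trajectory can be exponentially unstable. For exact gradients, we also sharpen the original theorem and show that a cosine schedule is optimal among runs with full-rank gradients. Finally, without the commutation assumption, two tuned steps recover the direction of a low-variance signal from $O(d\log d)$ samples.

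## 1 Introduction

The Muon optimizer [7] updates a weight matrix along the polar factor of its momentum-averaged gradient. Its momentum-free version, SpecGD, moves at the same speed in every singular direction of the gradient. This should help when the high-variance directions of the data say little about the label.

Braun et al. [1] made this precise for phase retrieval with covariance $Q=I_d+\lambda vv^\top$, where $v$ is orthogonal to the signal and $\log d\lesssim\lambda\lesssim d$. Their main result (Theorems 4.1 and 4.2 there) concerns population SpecGD with step $\kappa/\sqrt{d+\lambda}$. The signal coefficient reaches a constant level in $O(\sqrt{d+\lambda})$ steps, after which the alignment is $1-o(1)$. The proof takes place on a three-dimensional invariant manifold. They leave open the online noisy setting, general spectra, and multi-index models.

The first of these does not follow from a continuity argument. Minibatches push the iterates off the manifold, and an error that grows by a constant factor per step is amplified by $e^{\Theta(\sqrt d)}$ over the run. We show that exponential amplification does occur at some learning rates, and we identify those at which it does not.

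### 1.1 Contributions

- **Alignment with noisy gradients.** Constant-step minibatch SpecGD follows the two-stage population trajectory and aligns in $O(\sqrt{\operatorname{Tr}Q})$ steps (Theorem 4.1). In the model of [1], batches of size $n\gg(1+\sigma^2)d^3$ suffice, where $\sigma^2$ is the label noise variance. Our stability inequality is sharp for the linearized dynamics (Proposition 4.2).
- **A stronger population theorem.** For every spectrum and every $\kappa\le1/4$, we control the trajectory for all time (Theorem 4.3). In the model of [1], the alignment error improves from $O(\lambda^{-2}+d^{-1})$ to $O(d^{-1})$, with no condition on $\lambda$.
- **The optimal number of steps.** Among population runs with full-rank gradients, exact recovery takes $\frac{\pi}{4\sqrt3}\sqrt{\operatorname{Tr}Q}+O(1)$ steps, and a cosine schedule attains this (Theorem 4.4).
- **Signals that are not eigenvectors.** Two tuned minibatch steps recover the signal direction at a sample cost independent of the conditioning of $Q$ (Theorem 4.5).

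### 1.2 Other Related Work

**Deterministic dynamics.** Ma et al. [11] obtain condition-number-free rates for matrix factorization by decoupling the singular values. Kang et al. [8] study uniform spectral growth in low-rank factorization. Shen et al. [15] carry the signal–spike–bulk manifold of [1] over to matrix sensing. Long [10] studies finite Newton–Schulz flows for quadratic networks as the initialization vanishes.

**Stochastic spectral updates.** Paquette et al. [13] derive mode-wise rates under power-law spectra. Jacobs and Burkholz [6] study small-batch noise using aligned singular modes. We know of no earlier minibatch guarantee for the model of [1] at its learning-rate scale.

**Ideas used here.** The sign recursion and the two-stage picture come from [1]. Li [9] showed that the polar factor is stable under multiplicative perturbations, and Lemma A.1 is a second-order form of that principle. The rotation behind Theorem 4.4 parallels Grover's algorithm [5] and its optimality proof [17]. The steps in Theorem 4.5 compute a spectral estimator, in the spirit of [3]. Rhee et al. [14] proposed a different two-step alignment schedule for matrix factorization, supported by calculations and experiments. For Euclidean gradient methods on related quadratic models, see [2, 4].

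### 1.3 Notations

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A matrix term $O(t)$ has Frobenius norm at most a constant times $t$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend at most on the margin $\beta$ of Definition 3.1.

## 2 Statistical Framework

**Data generation.** We observe $y=x^\top M_\star x+\nu$, with independent $x\sim\mathcal N(0,Q)$ and $\nu\sim\mathcal N(0,\sigma^2)$. Here $Q\succ0$, and $M_\star\succeq0$ has rank $1\le r<d$. Let $\Pi$ be the orthogonal projector onto the range of $M_\star$. Since SpecGD is equivariant under rescaling of the inputs and the weights, we normalize
$$\operatorname{Tr}(Q\Pi)=\operatorname{Tr}(QM_\star)=1,\qquad S:=\operatorname{Tr}Q .$$
Phase retrieval is the case $r=1$, where $M_\star=\Pi=w_\star w_\star^\top$. In [1], $S=d+\lambda$.

**Assumption 1.** $Q$ and $M_\star$ commute.

This assumption is in force everywhere except in Theorem 4.5. We choose coordinates in which $Q=\operatorname{diag}(q_i)$ and $M_\star$ are diagonal. The first $r$ coordinates carry the *signal*, and the others are *nuisance* coordinates. Put $p_i=q_i(M_\star)_{ii}$ and $p_{\min}=\min_{l\le r}p_l$. Then $\sum_{l\le r}q_l=\sum_{l\le r}p_l=1$.

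**Model and loss.** The network is $x\mapsto x^\top Mx$, where $M=WW^\top$, $W\in\mathbb R^{d\times m}$ and $m\ge d$. By Wick's formula, the population squared loss has gradient $4G(M)W$, where
$$G(M)=2Q(M-M_\star)Q+(\operatorname{Tr}(QM)-1)Q.$$

**Signal alignment.** We set $\operatorname{Align}(M)=\langle M,\Pi\rangle/(\|M\|_F\|\Pi\|_F)$. For $r=1$ this is the alignment of [1], and we write $a_k=w_\star^\top M_kw_\star$.

**Optimization.** Each step uses $n$ fresh samples:
$$W_{k+1}=W_k-\eta_k\operatorname{polar}(\hat G_kW_k),\qquad \hat G_k=\frac1n\sum_{t=1}^n(x_t^\top M_kx_t-y_t)x_tx_t^\top .$$
The conditional mean of $\hat G_k$ is $G(M_k)$. Population SpecGD uses $\hat G_k=G(M_k)$. As in [1], $\operatorname{polar}(A)=(AA^\top)^{-1/2}A$ with the Moore–Penrose inverse. Thus $M_{k+1}$ is determined by $M_k$, $\hat G_k$ and $\eta_k$, and we may replace $W_k$ by $M_k^{1/2}$ when analyzing a step.

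## 3 Reduced Dynamics

### 3.1 Diagonal Manifold

If $M=\operatorname{diag}(u_i^2)$ with *amplitudes* $u_i>0$, then $G(M)$ is diagonal, with entries
$$g_i=q_i(2q_iu_i^2-2p_i+\tau),\qquad \tau=\sum_jq_ju_j^2-1 .$$
A population step therefore keeps $M$ diagonal and acts by
$$u_i\longmapsto|u_i-\eta_k\operatorname{sgn}g_i|.\tag{1}$$

### 3.2 Two Stages and Admissible Learning Rates

Fix $\theta\ge0$ and a constant step $\eta=\kappa/\sqrt S$. All amplitudes first grow together from $\theta$. The nuisance amplitudes then alternate between two levels while the signal keeps growing. The position of these levels decides stability.

**Definition 3.1.** Let $\beta\in(0,1)$. The pair $(\theta,\eta)$ is *$\beta$-admissible* if, for some integer $k_\circ\ge0$, the levels $\gamma_-=\theta+k_\circ\eta$ and $\gamma_+=\gamma_-+\eta$ have masses $s_\pm=S\gamma_\pm^2$ satisfying
$$\beta\le s_-\le\frac{1-\beta}{1+2\|Q\|/S},\qquad 1+\beta\le s_+\le1+2p_{\min}-\beta,\tag{A1}$$
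$$\Lambda:=\frac1{s_+-1}-\frac1{1-s_-}\le1-\beta.\tag{A2}$$

The following choices are admissible with a dimension-free margin. The last two remain so when $\theta\sqrt S$ is positive and small enough.

| Choice | $(s_-,s_+)$ | Range of validity |
|---|---|---|
| $\kappa=1,\ \theta=\eta/2$ | $(1/4,\,9/4)$ | $r=1$, every spectrum |
| $\kappa=3/5,\ \theta=0$ | $(0.36,\,1.44)$ | $r=1$, $\lVert Q\rVert\le4S/5$ |
| $\kappa=(j(j+1))^{-1/2},\ \theta=0$, fixed integer $j\ge1$ | $(\frac j{j+1},\frac{j+1}j)$ | $p_{\min}\ge1/j$, $\lVert Q\rVert\le S/(3j)$ |

For $d\ge5$, the second row includes the spiked model with $\lambda\le3d$ and the power-law spectrum of exponent $2$ used in the experiments of [1].

Define the *reference trajectory*
$$D_k=\alpha_k\Pi+\gamma_k(I-\Pi),\qquad\alpha_k=\theta+k\eta .$$
In Stage I, $k\le k_\circ+1$, we set $\gamma_k=\alpha_k$. In Stage II, $\gamma_k$ equals $\gamma_-$ when $k-k_\circ$ is even and $\gamma_+$ when it is odd. Condition (A1) gives $\beta\le\kappa\le\sqrt3$, $k_\circ\le1/\beta$, and $\gamma_k\asymp\eta\asymp S^{-1/2}$ for $k\ge1$.

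**Lemma 3.2.** Assume (A1). There is $\alpha_\star=\alpha_\star(\beta)\in(0,1]$ such that, whenever $\alpha_k\le\alpha_\star$, the diagonal entries of $G(D_k^2)$ satisfy $|g_i|\asymp q_i$. The signal entries are negative. The nuisance entries are positive if $\gamma_k=\gamma_+$ and negative otherwise. Hence $D_{k+1}=D_k-\eta\operatorname{sgn}G(D_k^2)$.

## 4 Main Results

### 4.1 Dynamics of Minibatch SpecGD

**Theorem 4.1 (alignment with noisy gradients).** For every $\beta\in(0,1)$ there are $\delta,c,C>0$ with the following property. Let $(\theta,\eta)$ be $\beta$-admissible, and let $T$ be an integer with $1\le T\le2\sqrt\delta/\eta$. Run minibatch SpecGD with constant step $\eta$, initialized as follows:

- (a) if $\theta>0$, take $M_0=\theta^2I$;
- (b) if $\theta=0$, take any $W_0$ of rank $d$ with $\|W_0\|_F\le c\eta/T$, independent of the data.

With probability at least
$$1-\frac{C(1+\sigma^2)\,ST^2\,\bigl(T\operatorname{Tr}(Q^{-1}\Pi)+\operatorname{Tr}Q^{-1}\bigr)}{n},$$
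we have, simultaneously for all $1\le k\le T$,
$$\|M_k^{1/2}-D_k\|_F\le\frac{\eta}{\sqrt T},\qquad 1-\operatorname{Align}(M_k)\le C\Bigl(\frac d{k^4}+\frac1{k^3}\Bigr).$$

For phase retrieval this gives $|\sqrt{a_k}-(\theta+k\eta)|\le\eta/\sqrt T$. For large $S$, the choice $T=\lfloor2\sqrt\delta/\eta\rfloor=O(\sqrt S)$ yields $a_T\ge\delta$, which is the end of Stage II as defined in [1].

If $w_\star$ is a lowest-variance direction, then $\operatorname{Tr}Q^{-1}\le d$, and $n\gg(1+\sigma^2)S^2(\sqrt S+d)$ suffices. In the spiked model with $\lambda\lesssim d$, this reads $n\gg(1+\sigma^2)d^3$, and the final alignment is $1-O(1/d)$. Case (b) includes, with high probability, Gaussian initializations with entry variance $o(1/(mdS^2))$.

The next result shows that the threshold $\Lambda=1$ is not an artifact of the proof.

**Proposition 4.2 (instability).** Let $r=1$, assume (A1), and suppose $\Lambda\ge1+\beta$. There are $c,C>0$, depending only on $\beta$, such that the following holds. If $Q$ has an eigenvalue $q\in[C,c\sqrt S]$, then for some $k_1<k_2\le2q$ the derivative of the population map $M_{k_1}^{1/2}\mapsto M_{k_2}^{1/2}$ at $D_{k_1}$ has norm at least $e^{cq}$.

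For example, take $\kappa=1/(j+3/4)$ with $j$ large and fixed, and let $\theta\sqrt S\to0$. Then $\Lambda=4j/3+O(1)$. With $\lambda=d^{1/3}$, the trajectory of [1] amplifies infinitesimal errors by $e^{\Omega(d^{1/3})}$. Thus both stable and unstable values of $\kappa$ occur arbitrarily close to zero.

### 4.2 Population Dynamics for All Time

With exact gradients, admissibility is not needed.

**Theorem 4.3 (arbitrary spectrum).** Let $r=1$, $\kappa\le1/4$, and $M_0=\theta^2I$ with $0<\theta<\eta=\kappa/\sqrt S$. Put
$$S_i=\sum_{j\ge2}\min(q_i,q_j),\qquad\zeta=\max_{i\ge2}\frac3{\sqrt{S_i}},\qquad\bar a=\max\{2/5,\ 1-2\kappa^2-5\zeta\}.$$
Population SpecGD with step $\eta$ satisfies:

- (i) All amplitudes equal $\theta+k\eta$ up to the first time $T_1$ at which one stops growing, and $T_1\le\lceil1/\kappa\rceil$.
- (ii) $u_{i,k}^2\le9/S_i$ for all $i\ge2$ and $k\ge0$.
- (iii) $a_k=(\theta+k\eta)^2$ up to the first time $T_2$ at which $a_k\ge\bar a$, and $T_2\le\lceil1/\eta\rceil$. For all $k\ge T_2$,
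$$\sqrt{\bar a}-\eta\le\sqrt{a_k}\le1+\eta,\qquad1-\operatorname{Align}(M_k)\lesssim\sum_{i\ge2}S_i^{-2}.$$

The assumptions of [1] imply $\theta<\eta$ for large $d$, so this contains their main result. In their model, the spike coefficient is at most $9/(d-1+\lambda)$, compared with their $O(1/\lambda)$. Moreover, $a_k\ge1-2\kappa^2-O(d^{-1/2})$ for all $k\ge T_2$.

### 4.3 Optimal Schedules

Call a population run *regular up to $T$* if its gradients at steps $0,\dots,T-1$ have rank $d$. In the setting below, Lebesgue-almost every schedule gives a regular run.

**Theorem 4.4 (optimal number of steps).** Let $r=1$, $S\ge30$, and $M_0=\theta^2I$ with $0<3S\theta^2<1$. Put $\varphi=\arctan\sqrt{3/(S-1)}$.

- (i) If a run is regular up to $T\ge1$ and $(2T-2)\varphi\le\pi/2$, then
$$u_{1,T}-\max_{i\ge2}u_{i,T}\le\frac{\sin((2T-2)\varphi)}{\cos\varphi}.$$
In particular, $M_T\ne M_\star$ when $(2T-1)\varphi<\pi/2$.
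- (ii) Let $T$ be the least integer with $(2T-1)\varphi>\pi/2$, and let $\psi=\pi/(4T-2)$. The schedule
$$\eta_0=\sin\psi-\theta,\qquad\eta_k=2\sin\psi\cos(2k\psi)\quad(1\le k<T)$$
gives a run that is regular up to $T$ and has $M_T=M_\star$.

If $a_T\ge\delta$ and $\operatorname{Align}(M_T)\ge0.9$, the left side in (i) is at least $0.3\sqrt\delta$. Every regular run therefore needs $\Omega(\sqrt{\delta S})$ steps to reach the conclusion of [1].

### 4.4 Signals That Are Not Eigenvectors

**Theorem 4.5 (two steps).** Let $r=1$, and drop Assumption 1. Let $0<\epsilon\le1/2$, $n\ge2$, and suppose $\|Qw_\star\|^2<\epsilon S/6$. Take $M_0=\theta^2I$ with $0<S\theta^2\le1/8$, and set
$$\gamma=\sqrt{(3-2\epsilon)/S},\qquad\eta_0=\gamma-\theta,\qquad\eta_1=\gamma .$$
With probability at least $1-C\epsilon^{-1}(1+\sigma)(\sqrt{d/n}+d\log n/n)$, where $C$ is absolute, $M_2=4\gamma^2\hat w\hat w^\top$ for a unit vector $\hat w$ such that
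$$\frac{(\hat w^\top Qw_\star)^2}{\hat w^\top Q\hat w}\ge1-\frac{3\epsilon}2 .$$

Since $\|Qw_\star\|^2\le\|Q\|$, every signal qualifies when $\|Q\|<\epsilon S/6$. In the model of [1], the conclusion implies $\operatorname{Align}(M_2)\ge1-3\epsilon/2$. With exact gradients in that model, $\hat w=\pm w_\star$, and for large $S$ a third step of size $1-2\gamma$ gives $M_3=M_\star$. That step has a rank-one gradient, so regularity cannot be removed from Theorem 4.4.

## 5 Proof Outline

We outline the proof of Theorem 4.1. Complete proofs of all results are in the appendix.

### 5.1 Linearization

Write $M_k^{1/2}=D_k+\Delta_k$. The gradient is badly conditioned, but the perturbation of each row is small relative to that row. This gives an expansion of the polar factor whose remainder does not involve the condition number. To first order, the signal–signal and nuisance–nuisance blocks of $\Delta_k$ are conserved and receive no noise. Each mixed entry is multiplied by an explicit scalar.

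### 5.2 Cancellation over Two Steps

Individual multipliers can exceed one by a constant. We pair each upward nuisance step with the following downward step. Under (A2), their product is at most one, up to a telescoping factor. The linearized dynamics is therefore bounded over the whole run. A second-moment estimate and an induction then control the noise and the quadratic remainders.

## 6 Discussion and Future Work

The $O(\sqrt{\operatorname{Tr}Q})$ alignment time survives sampling noise, but its stability depends on where the nuisance oscillation sits. This dependence cannot be seen on the invariant manifold.

Several limitations remain. Theorem 4.1 stops at a constant signal level, and we do not claim that its batch size is optimal. Proposition 4.2 proves linear instability, which need not imply failure to learn. Theorem 4.5 needs tuned steps and recovers only the direction. Long-horizon guarantees without Assumption 1, or with width $m<d$, are not addressed here.

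# Appendix

## A Preliminary Results

**Proof of Lemma 3.2.** At $D_k^2$ we have $\tau=S\gamma_k^2-1+\alpha_k^2-\gamma_k^2$, with $\gamma_k\le\alpha_k$. For $l\le r<i$, since $q_l\le1$,
$$\frac{g_l}{q_l}=S\gamma_k^2-1-2p_l+O(\alpha_k^2),\qquad\frac{g_i}{q_i}=S\gamma_k^2\Bigl(1+\frac{2q_i}S\Bigr)-1+O(\alpha_k^2).\tag{2}$$
By (A1), the main terms are bounded, have the stated signs, and are at least $\beta$ in absolute value. ∎

**Lemma A.1 (polar factor).** Let $H=\operatorname{diag}(h_i)\succ0$ and $\|A\|_F\le1/20$. With an absolute implied constant,
$$\operatorname{polar}(H(I+A))=I+\Omega+O(\|A\|_F^2),\qquad\Omega_{ij}=\frac{h_iA_{ij}-h_jA_{ji}}{h_i+h_j}.$$

*Proof.* For symmetric $B$, define $\mathcal T(B)_{ij}=h_jB_{ij}/(h_i+h_j)$. Then $\|\mathcal T(B)\|_F\le\|B\|_F$, $\mathcal T(B)+\mathcal T(B)^\top=B$, and $H\mathcal T(B)$ is symmetric.

Let $a=\|A\|_F$. The map
$$U\mapsto\mathcal T(A+A^\top+AA^\top-UU^\top)$$
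sends the ball $\|U\|_F\le3a$ into itself and is $6a$-Lipschitz there. Its fixed point satisfies $(I+U)(I+U)^\top=(I+A)(I+A)^\top$. Hence $P=(I+U)^{-1}(I+A)$ is orthogonal.

The matrices $H(I+tU)$, $0\le t\le1$, are symmetric and nonsingular, so they are positive definite. Therefore $H(I+A)=H(I+U)\cdot P$ is a polar decomposition. Finally,
$$P=I+A-\mathcal T(A+A^\top)+O(a^2)=I+\Omega+O(a^2).\qquad∎$$

**Lemma A.2 (square root).** Let $D=\operatorname{diag}(u_i)\succeq\gamma I\succ0$ and $\|Y\|_F\le\gamma/4$. Then
$$\bigl[(D+Y)(D+Y)^\top\bigr]^{1/2}=D+Y^\circ+O(\|Y\|_F^2/\gamma),\qquad Y^\circ_{ij}=\frac{u_jY_{ij}+u_iY_{ji}}{u_i+u_j}.$$

*Proof.* Let $X_1$ be the left side and $X_2=D+Y^\circ$. Since $\|Y^\circ\|_F\le2\|Y\|_F$, we have $X_2\succeq\gamma I/2$. Also,
$$X_1(X_1-X_2)+(X_1-X_2)X_2=YY^\top-(Y^\circ)^2 .$$
Taking the inner product with $X_1-X_2$ gives $\frac\gamma2\|X_1-X_2\|_F\le5\|Y\|_F^2$. ∎

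## B Dynamics of Minibatch SpecGD

For $k\ge0$ let $N_k=\hat G_k-G(M_k)$. For $k\ge1$ define
$$\Delta_k=M_k^{1/2}-D_k,\qquad z_k=\frac{\|\Delta_k\|_F}\eta,\qquad e_k=\frac{\|Q^{-1}N_kD_k\|_F}\eta,\qquad\rho_k=\frac{\gamma_k}{\alpha_k}.$$
Throughout this section, $g_i$ denotes a diagonal entry of $G(D_k^2)$.

### B.1 One-step expansion

**Proposition B.1.** Assume (A1), $k\ge1$ and $\alpha_k\le\alpha_\star$. There is $c_0=c_0(\beta)\in(0,1]$ such that, if $z_k,e_k\le c_0$, then
$$\Delta_{k+1}=\mathcal A_k\Delta_k+\eta\,\Xi_k+\eta\,O(z_k^2+e_k^2).\tag{3}$$
The deterministic linear map $\mathcal A_k$ fixes both diagonal blocks. For $l\le r<i$, it multiplies entries $(i,l)$ and $(l,i)$ by $\mu_k=\mu_k^0-\mu_k^1$, where
$$\mu_k^0=\frac{1+\rho_k}{1+\rho_{k+1}}\cdot\frac{\omega_k+\rho_{k+1}}{\omega_k+\rho_k},\qquad\omega_k=\frac{|g_l|}{|g_i|},\qquad0\le\mu_k^1\lesssim\alpha_k^2.\tag{4}$$
The symmetric matrix $\Xi_k$ is a deterministic linear function of $N_k$. Its diagonal blocks vanish, and $|(\Xi_k)_{il}|\lesssim|(N_k)_{il}|/q_l$.

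*Proof.* We drop the index $k$ and use primes for step $k+1$. Write $D=\operatorname{diag}(u_i)$ and $J=\operatorname{diag}(J_i)=\operatorname{sgn}G(D^2)$. We use the bounds
$$\|D^{-1}\|\lesssim\eta^{-1},\qquad\|Q\|\lesssim\eta^{-2},\qquad\|QD\|_F\le\alpha+S\gamma\lesssim\eta^{-1},\qquad\|DQD\|\lesssim1.\tag{5}$$

**Step 1: row scaling.** Put $E=D\Delta+\Delta D+\Delta^2$ and $t=\operatorname{Tr}(QE)$. By (5), $|t|\lesssim z$. We have
$$\hat G=\Gamma+2QEQ+N,\qquad\Gamma=G(D^2)+tQ.$$
By Lemma 3.2, the diagonal matrix $H=J\Gamma D$ has entries $h_i(1+O(z))$, where $h_i=|g_i|u_i\asymp q_iu_i$. Thus $H\succ0$ for small $c_0$, and
$$J\hat G(D+\Delta)=H(I+A),\qquad A=H^{-1}J(F+F_2),$$
where
$$F=G(D^2)\Delta+2Q(D\Delta+\Delta D)QD+ND,$$
$$F_2=tQ\Delta+2Q\Delta^2QD+2QEQ\Delta+N\Delta .$$

The matrix $H^{-1}$ is $D^{-1}Q^{-1}$ times a bounded diagonal matrix. Up to bounded diagonal factors on the left, the terms of $H^{-1}F$ are
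$$D^{-1}\Delta,\quad\Delta QD,\quad D^{-1}\Delta DQD,\quad D^{-1}Q^{-1}ND.$$
By (5), each is $O(z+e)$. The terms of $H^{-1}F_2$ are, in the same sense,
$$tD^{-1}\Delta,\quad D^{-1}\Delta^2QD,\quad\Delta Q\Delta,\quad D^{-1}\Delta DQ\Delta,\quad D^{-1}\Delta^2Q\Delta,\quad(D^{-1}Q^{-1}ND)D^{-1}\Delta.$$
Each is $O(z^2+ez)$.

**Step 2: the update.** Apply Lemma A.1. Replacing the entries of $H$ by $h_i$ in the denominators costs $O(z(z+e))$. Hence
$$\operatorname{polar}(\hat G(D+\Delta))=J(I+\Omega)+O(z^2+e^2),\qquad\Omega_{ij}=\frac{J_iF_{ij}-J_jF_{ji}}{h_i+h_j},$$
and $\Omega=O(z+e)$ is skew-symmetric. Since $D'=D-\eta J$, the updated factor is $D'+\Delta-\eta J\Omega+\eta\,O(z^2+e^2)$. By Lemma A.2, up to a matrix $\eta\,O(z^2+e^2)$,
$$\Delta'_{ij}=\Delta_{ij}-\eta\,\frac{u_jJ_i-u_iJ_j}{u_i'+u_j'}\,\Omega_{ij}.\tag{6}$$
Here we used $u_j'J_i-u_i'J_j=u_jJ_i-u_iJ_j$. This quantity vanishes when $i$ and $j$ lie in the same block.

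**Step 3: mixed entries.** Let $l\le r<i$, so that $J_l=-1$, and put $b=J_i\alpha+\gamma$. The definition of $F$ gives
$$\Omega_{il}=\frac{\bigl[|g_i|-|g_l|+2q_iq_l(\alpha+\gamma)b\bigr]\Delta_{il}+bN_{il}}{|g_l|\alpha+|g_i|\gamma}.$$
Substituting into (6) yields (3), with
$$\mu^0=1-\frac{\eta b(1-\omega)}{(\alpha'+\gamma')(\omega\alpha+\gamma)},\qquad\mu^1=\frac{2\eta q_iq_l(\alpha+\gamma)b^2}{(\alpha'+\gamma')(|g_l|\alpha+|g_i|\gamma)},$$
$$\Xi_{il}=-\frac{b^2N_{il}}{(\alpha'+\gamma')(|g_l|\alpha+|g_i|\gamma)}.$$
We have $|b|\le\alpha+\gamma\le\min(2\alpha,\alpha'+\gamma')$. Keeping only $|g_i|\gamma$ in the last factor of the denominator bounds $\mu^1$. Keeping only $|g_l|\alpha$ bounds $\Xi_{il}$.

Finally, $\alpha'=\alpha+\eta$ and $\gamma'=\gamma-J_i\eta$. For either sign of $J_i$, expanding gives
$$\mu^0=\frac{(\alpha+\gamma)(\omega\alpha'+\gamma')}{(\alpha'+\gamma')(\omega\alpha+\gamma)},$$
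which is (4). ∎

### B.2 Products of multipliers

Let $k\ge\max(1,k_\circ)$ satisfy $\gamma_k=\gamma_-$. Then $\rho_{k+2}<\rho_k\le\rho_{k+1}$, and direct expansion gives
$$\frac{\omega_k+\rho_{k+1}}{\omega_k+\rho_k}\cdot\frac{\omega_{k+1}+\rho_k}{\omega_{k+1}+\rho_{k+1}}=1+\frac{(\omega_{k+1}-\omega_k)(\rho_{k+1}-\rho_k)}{(\omega_k+\rho_k)(\omega_{k+1}+\rho_{k+1})}.\tag{7}$$
When $\alpha_{k+1}\le\alpha_\star$, equation (2) gives
$$\begin{aligned}\frac{q_i}{q_l}\omega_k&=\frac{2p_l+1-s_-}{1-s_--2q_is_-/S}+O(\alpha_{k+1}^2),\\ \frac{q_i}{q_l}\omega_{k+1}&=\frac{2p_l+1-s_+}{s_+-1+2q_is_+/S}+O(\alpha_{k+1}^2).\end{aligned}\tag{8}$$

**Lemma B.2.** Assume (A1), (A2) and $1\le T\le2\sqrt\delta/\eta$, with $\delta=\delta(\beta)$ small enough. For $1\le k_1\le k_2<T$, the map $\mathcal A_{k_2}\cdots\mathcal A_{k_1}$ has norm $O(1)$ with respect to $\|\cdot\|_F$.

*Proof.* Since $\theta\lesssim\eta$, we have $\alpha_k^2=O(\delta)$ for $k\le T$. In particular $\alpha_k\le\alpha_\star$. Since $\rho_{k+1}\asymp\rho_k$, we have $\mu_k^0\asymp1$, and so $0<\mu_k\le\mu_k^0$ for small $\delta$. It suffices to bound products of the $\mu_k^0$.

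The first factors in (4) telescope to at most $2$. Group the second factors into pairs $(k,k+1)$ with $\gamma_k=\gamma_-$. At most $k_\circ+2=O(1)$ factors are left over, and each is $O(1)$. For a pair, (8) and $p_l\le1$ give
$$\frac{q_i}{q_l}(\omega_k-\omega_{k+1})\ge2-2p_l\Lambda-O(\delta)\ge2\beta-O(\delta)>0.$$
Thus (7) is at most $1$. The product of the pair is the left side of (7) with the numerator $\omega_{k+1}+\rho_k$ replaced by the smaller $\omega_{k+1}+\rho_{k+2}$. It is therefore also at most $1$. ∎

### B.3 Proof of Theorem 4.1

Fix $\delta$ as in Lemma B.2, and write $v_n=(1+\sigma^2)/n$.

**Step 1: noise moments.** For $B\succeq0$, Minkowski's inequality gives $\|x^\top Bx\|_{L^4}\lesssim\operatorname{Tr}(QB)$. Let $\mathbb E_k$ denote expectation given the past. Whenever $\operatorname{Tr}(QM_k)\lesssim1$, Cauchy–Schwarz gives
$$\mathbb E_k(N_k)_{ij}^2\le\frac1n\,\mathbb E_k\bigl[(x^\top M_kx-y)^2x_i^2x_j^2\bigr]\lesssim v_nq_iq_j.\tag{9}$$
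For $1\le k<T$, this applies on the event $\{z_k\le1\}$. Let $\bar\Xi_k$ and $\bar e_k$ be $\Xi_k$ and $e_k$ multiplied by the indicator of that event. Then
$$\mathbb E_k\bar\Xi_k=0,\qquad\mathbb E\|\bar\Xi_k\|_F^2\lesssim v_nS\operatorname{Tr}(Q^{-1}\Pi),\qquad\mathbb E\bar e_k^2\lesssim v_nS\operatorname{Tr}Q^{-1}.\tag{10}$$
The last bound uses $\operatorname{Tr}(QD_k^2)\lesssim1$ and $\eta^{-2}\asymp S$.

**Step 2: the first update.** We have $Q^{-1/2}G(M_0)Q^{-1/2}\preceq-\beta I$. In case (a) this follows from (A1). In case (b) it holds for small $c$, because $\operatorname{Tr}(QM_0)\le3c^2$. By (9),
$$\mathbb E\|Q^{-1/2}N_0Q^{-1/2}\|_F^2\lesssim v_nd^2\le v_nS\operatorname{Tr}Q^{-1}.$$
Hence $\hat G_0\prec0$ outside an event of probability $O(v_nS\operatorname{Tr}Q^{-1})$.

Suppose $\hat G_0\prec0$. In case (a), $M_1=D_1^2$. In case (b), $\operatorname{polar}(\hat G_0W_0)$ has orthonormal rows. The vector of singular values is $1$-Lipschitz in the Frobenius norm [12], so $\|M_1^{1/2}-\eta I\|_F\le\|W_0\|_F$. In both cases $z_1\le c/T$.

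**Step 3: accumulated noise.** Define
$$Z_k=\sum_{t=1}^{k-1}\mathcal A_{k-1}\cdots\mathcal A_{t+1}\bar\Xi_t,\qquad V=\sum_{k=1}^T\|Z_k\|_F^2+\sum_{k=1}^{T-1}\bar e_k^2 .$$
The summands of $Z_k$ are orthogonal in $L^2$. Lemma B.2 and (10) give
$$\mathbb EV\lesssim v_nS\bigl(T^2\operatorname{Tr}(Q^{-1}\Pi)+T\operatorname{Tr}Q^{-1}\bigr).$$
By Markov's inequality, the event $\{V\le c/T,\ z_1\le c/T\}$ has the probability stated in the theorem. We work on this event.

**Step 4: induction.** As long as $z_t,e_t\le c_0$ for $1\le t<k$, iterating (3) gives
$$z_k\le\|Z_k\|_F+K\Bigl(z_1+\sum_{t=1}^{k-1}(z_t^2+e_t^2)\Bigr)\tag{11}$$
for some $K=K(\beta)\ge1$. Choose $c$ so that $32K^2c\le1$ and $\sqrt c+4Kc\le c_0$. We claim that, for $1\le k\le T$,
$$z_k\le\|Z_k\|_F+4Kc/T\le c_0/\sqrt T .$$
The second inequality follows from $V\le c/T$. Suppose the claim holds before time $k$. Then $e_t=\bar e_t\le\sqrt c\le c_0$ for $1\le t<k$, so (11) applies. Moreover,
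$$\sum_{t=1}^{k-1}(z_t^2+e_t^2)\le2V+2T(4Kc/T)^2\le3c/T.$$
This proves the claim at time $k$. Thus $\|\Delta_k\|_F\le\eta/\sqrt T$.

**Step 5: alignment.** We have $\|M_k-\alpha_k^2\Pi\|_F\le\sqrt d\,\gamma_k^2+3\alpha_k\eta/\sqrt T$. Since $\alpha_k\ge k\eta$, the sine of the angle between $M_k$ and $\Pi$ is $O(\sqrt d/k^2+k^{-3/2})$. The cosine is nonnegative, so $1-\cos\le\sin^2$ completes the proof. ∎

### B.4 Proof of Proposition 4.2

By Proposition B.1 with $N_k=0$, the derivative of a population step at $D_k$ is $\mathcal A_k$. Take $i$ with $q_i=q$, and consider $k\in[q,2q-2]$ with $\gamma_k=\gamma_-$. For $C$ large and $c$ small, $\alpha_{k+1}^2\asymp q^2/S\le c^2$ is small, and
$$\omega_k\asymp\omega_{k+1}\asymp\rho_k\asymp\rho_{k+1}-\rho_k\asymp1/q.$$
By (8),
$$q(\omega_{k+1}-\omega_k)=2\Lambda-2+O(q^2/S)\ge\beta .$$
So (7) is at least $1+c_1$ for some $c_1=c_1(\beta)>0$. Since $\rho_{k+2}=\rho_k(1+O(1/q))$, equation (4) shows that $\mu_k\mu_{k+1}$ equals (7) times $1+O(1/q+q^2/S)$. It is therefore at least $1+c_1/2$. There are at least $q/3$ consecutive such pairs, which proves the claim. ∎

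## C Proof of Theorem 4.3

Let $R_k=\sum_{i\ge2}q_iu_{i,k}^2$. Then $\tau_k=a_k+R_k-1$ and $g_{1,k}=3a_k+R_k-3$. All amplitudes lie in $\pm\theta+\eta\mathbb Z$, so they never vanish and (1) always applies.

**Step 1: Stage I.** Initially every $g_i$ is negative. While all amplitudes grow, they equal $\theta+k\eta$. If they still do at a time $k\ge1/\kappa$, then $\tau_k>0$ and the nuisance amplitudes decrease. This proves (i).

**Step 2: total nuisance mass.** For $k\ge1$, let $\ell<k$ be the last time with $\tau_\ell<0$. It exists because $\tau_0<0$. At times strictly between $\ell$ and $k$, all nuisance entries $g_i$ are positive. Hence, for $i\ge2$,
$$u_{i,k}\le\max\{u_{i,\ell+1}-(k-\ell-1)\eta,\ \eta\}\le u_{i,\ell}+\eta.\tag{12}$$
Since $R_\ell<1-a_\ell$, the triangle inequality gives
$$\sqrt{R_k}\le\sqrt{1-a_\ell}+\kappa\le1+\kappa.\tag{13}$$

**Step 3: individual amplitudes.** Fix $i\ge2$. It suffices to bound $X=u_{i,k}$ at a time $k$ when it equals the running maximum of $u_i$. If $X<2\eta$, then $X\sqrt{S_i}\le2\kappa$ and we are done. Assume $X\ge2\eta$.

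For $j\ge2$, put $L_j=\frac X2\min(1,\sqrt{q_i/q_j})$. Let $t_0\le k$ be the least time such that
$$u_{i,t}\ge X/2\quad\text{and}\quad u_{j,t}\le L_j\qquad\text{for all }t_0\le t<k .$$
Since $u_{i,0}<\eta$, we have $t_0\ge1$. On this interval $q_ju_{j,t}^2\le q_iu_{i,t}^2$, so $\operatorname{sgn}g_j\le\operatorname{sgn}g_i$. Also $u_{i,t}\ge\eta$. By (1), $u_j-u_i$ is nondecreasing there, which gives
$$u_{j,k}\ge u_{j,t_0}+X-u_{i,t_0}.$$
By minimality of $t_0$, either $u_{i,t_0}\le X/2+\eta$ or $u_{j,t_0}\ge L_j-\eta$. As $u_{i,t_0}\le X$, both cases give $u_{j,k}\ge L_j-\eta$. Therefore
$$\frac X2\sqrt{S_i}=\Bigl(\sum_{j\ge2}q_jL_j^2\Bigr)^{1/2}\le\sqrt{R_k}+\kappa\le\frac32 .$$
This proves (ii). In particular, every nuisance amplitude is at most $\zeta$.

**Step 4: the signal.** Suppose $a_k<1$ and $g_{1,k}\ge0$, so that $3(1-a_k)\le R_k$. We show that $a_k\ge\bar a$. First, (13) gives $a_k>2/5$.

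If $(k-\ell-1)\eta\ge\zeta$, then (12) gives $R_k\le\kappa^2$. Otherwise $u_{1,k}\le u_{1,\ell}+\zeta+\eta$, so $a_k-a_\ell\le2(\zeta+\eta)$. In that case (13) gives
$$3(1-a_k)\le2(1-a_k)+4(\zeta+\eta)+2\kappa^2 .$$
Since $\eta\le\zeta/12$, both cases yield $1-a_k\le2\kappa^2+5\zeta$.

Thus $u_1$ increases by $\eta$ whenever $a_k<\bar a$. It decreases whenever $a_k\ge1$. This gives the bounds on $T_2$ and $a_k$. Finally, $1-\operatorname{Align}(M_k)\le\sum_{i\ge2}u_{i,k}^4/(2a_k^2)$, and (ii) completes the proof. ∎

## D Proof of Theorem 4.4

We keep the notation $R_k$ of Appendix C. Since $3S\theta^2<1$, we have $G(M_0)\prec0$, so all amplitudes are equal at time $1$.

Given a regular past, each $u_{i,k+1}^2$ and each $g_{i,k+1}$ is a nonzero quadratic polynomial in $\eta_k$. Only finitely many values of $\eta_k$ therefore make the next gradient singular. This justifies the claim that almost every schedule is regular.

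**Lower bound.** Define
$$B_k=\sum_{i\ge2}\frac{q_i}{S-1}|u_{1,k}-u_{i,k}|,\qquad\bar u_k=\sum_{i\ge2}\frac{q_i}{S-1}u_{i,k}.$$
We prove by induction that $B_k\cos\varphi\le\sin((2k-2)\varphi)$ for $1\le k\le T$. This implies (i). It holds at $k=1$ because $B_1=0$. Let $k<T$, so that $2k\varphi\le\pi/2$.

If $3a_k+R_k>3$, then every $g_i$ is positive. All amplitudes undergo the same $1$-Lipschitz map, so $B_{k+1}\le B_k$.

Otherwise, put $b=\bar u_k/\tan\varphi$. Jensen's inequality gives $b^2\le R_k/3$, so $u_{1,k}^2+b^2\le1$. Rotate this point by setting
$$X=u_{1,k}\cos\varphi-b\sin\varphi,\qquad Y=u_{1,k}\sin\varphi+b\cos\varphi .$$
Then $X^2+Y^2\le1$ and $X=(u_{1,k}-\bar u_k)\cos\varphi\le B_k\cos\varphi$.

By regularity, $u_{i,k+1}=|u_{i,k}\pm\eta_k|$ lies within $u_{i,k}$ of $|\eta_k|$, for every $i$. Hence $B_{k+1}\le u_{1,k}+\bar u_k$, and
$$B_{k+1}\cos\varphi\le X\cos2\varphi+Y\sin2\varphi\le\sin(\arcsin X+2\varphi)\le\sin(2k\varphi).$$

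**Upper bound.** Put $s=(S-1)\tan^2\psi$. Since $\psi<\varphi$, we have $s<3$. Since $S\ge30$, we have $\varphi<\pi/10$ and $T\ge4$. Minimality of $T$ gives $\psi\ge\frac{2T-3}{2T-1}\varphi\ge\frac57\varphi$. With $\varphi\ge0.96\tan\varphi$, this yields $s>1$. In particular $\sin^2\psi>1/S>\theta^2$, so $\eta_0>0$.

Let $\psi_k=(2k-1)\psi$. We claim that, for $1\le k\le T$,
$$u_{1,k}=\sin\psi_k,\qquad u_{i,k}=\tan\psi\cos\psi_k\quad(i\ge2).$$
This holds at $k=1$. If it holds at $k<T$, then
$$\tau_k=(s-1)\cos^2\psi_k>0,\qquad g_{1,k}=(s-3)\cos^2\psi_k<0 .$$
So the gradient has full rank, and its nuisance entries are positive. The identity
$$\eta_k=\sin\psi_{k+1}-\sin\psi_k=\tan\psi\,(\cos\psi_k+\cos\psi_{k+1})$$
and (1) give the claim at $k+1$. Finally, $\psi_T=\pi/2$. ∎

## E Proof of Theorem 4.5

**Step 1: concentration.** Fix $M\succeq0$ with $\operatorname{Tr}(QM)\le3$, and let $N=\hat G-G(M)$. We claim that
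$$\mathbb E\|Q^{-1/2}NQ^{-1/2}\|\lesssim(1+\sigma)\bigl(\sqrt{d/n}+d\log n/n\bigr).\tag{14}$$
Let $\xi_t=Q^{-1/2}x_t$. For deterministic weights $b\in\mathbb R^n$, Bernstein's inequality for sub-exponential variables and a $1/4$-net of the sphere [16, Chapters 2 and 4] give
$$\mathbb E\Bigl\|\sum_tb_t(\xi_t\xi_t^\top-I)\Bigr\|\lesssim\sqrt d\,\|b\|_2+d\,\|b\|_\infty.\tag{15}$$
Apply this conditionally with $b_t=\nu_t$. Together with $\mathbb E|n^{-1}\sum_t\nu_t|\le\sigma/\sqrt n$, it bounds the contribution of the label noise.

The matrix $Q^{1/2}(M-M_\star)Q^{1/2}$ has nuclear norm at most $4$. After diagonalizing it, it suffices to bound the centered average of $(f^\top\xi_t)^2\xi_t\xi_t^\top$ for a fixed unit vector $f$. The row and column along $f$ have second moment $O(d/n)$. On $f^\perp$, the weights $b_t=(f^\top\xi_t)^2$ are independent of the projected vectors, so (15) applies. These weights satisfy
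$$\mathbb E\|b\|_2\lesssim\sqrt n,\qquad\mathbb E\|b\|_\infty\lesssim\log n,\qquad\mathbb E\Bigl|n^{-1}\sum_tb_t-1\Bigr|\lesssim n^{-1/2}.$$
This proves (14).

By Markov's inequality, with the stated probability, the whitened noise has norm at most $\epsilon$ both for the first batch at $\theta^2I$ and for the second batch at $\gamma^2I$. We work on this event.

**Step 2: inertia.** We have $Q^{-1/2}\hat G_0Q^{-1/2}\preceq(3S\theta^2-1+\epsilon)I\prec0$, so $M_1=\gamma^2I$.

Let $\tilde w=Q^{1/2}w_\star$, which is a unit vector, and let $B=Q^{-1/2}\hat G_1Q^{-1/2}$. In operator norm, $B$ is within $\epsilon$ of $2\gamma^2Q+(2-2\epsilon)I-2\tilde w\tilde w^\top$. Hence
$$B\succeq(2-3\epsilon)I-2\tilde w\tilde w^\top,\qquad\tilde w^\top B\tilde w\le6\|Qw_\star\|^2/S-\epsilon<0 .$$
So $B$ has one negative and $d-1$ positive eigenvalues. By Sylvester's law of inertia, the same holds for $\hat G_1$.

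Let $\hat w$ be a unit eigenvector of $\hat G_1$ for its negative eigenvalue. Then $\operatorname{polar}(\gamma\hat G_1)=I-2\hat w\hat w^\top$, which gives $M_2=4\gamma^2\hat w\hat w^\top$. Finally,
$$0>\hat w^\top\hat G_1\hat w\ge(2-3\epsilon)\,\hat w^\top Q\hat w-2(\hat w^\top Qw_\star)^2,$$
which is the claimed bound. ∎
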